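# Almost Surely Exact Formation Tracking for Teams of Uncertain Damped Vehicles from Sparse and Delayed State Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unmanned vehicles often have to hold a formation with a poor dynamic model and with navigation data that arrive rarely and late. We consider identical, fully actuated vehicles that follow a virtual leader of bounded velocity and acceleration, and communicate without delay over a strongly connected graph. Their constant inertia matrix and locally Lipschitz forces are unknown, apart from upper bounds. Each vehicle samples its own state twice per period $h$ on average, once at a random time, and receives each sample with delay $h$. Suppose that the forces include drag and depend on position through known bounded features. For every $h>0$ we construct a cooperative neural controller, with bounded input and growing memory, that drives the formation errors to zero almost surely from every initial state in the absence of noise and disturbances. Small noise and disturbances leave an error at most proportional to their size. Without the two conditions on the forces, exact tracking of a bounded leader holds semi-globally for small $h$. With $q\ge3$ features, the expected mean-square error up to time $T$ is $O(T^{-2/q})$, uniformly in the team size. This exponent is optimal for a class of position-dependent Lipschitz forces.

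## I. Introduction

Teams of underwater vehicles, surface vessels and airships are used for surveying and monitoring tasks that require a prescribed geometry. A common distributed approach lets a virtual leader define the motion of the team, while each vehicle regulates its offset using information from its neighbors. Two obstacles arise together in practice. The inertia and the fluid forces are poorly known, and a vehicle may learn its own state only through occasional, outdated navigation fixes.

Neural networks (NNs) have been used to address the first obstacle. Yuan, He and Wang [2] combined a discontinuous leader estimator with cooperative learning for vehicles of known inertia. Norouzi, Zhou and Yuan [1] allowed the inertia to be unknown. Their Theorem 1 states uniform ultimate boundedness and exponential convergence of the position errors to a neighborhood of zero. It assumes an undirected follower graph, recurrent trajectories and sufficiently large gains. It also assumes in advance that the states remain in the compact set where the NN is accurate.

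Other designs give stronger guarantees. Bechlioulis and Rovithakis [3] prescribe the performance of unknown agents. Ye, Anderson and Yu [4] obtain semi-global exponential tracking on directed networks from bounds on the dynamics. Boffi, Tu and Slotine [5] obtain asymptotic tracking when the input matrix is known and the uncertainty lies in a reproducing kernel Hilbert space. All of these controllers feed back the current state.

For the second obstacle, Karafyllis and Krstic [6] achieve global asymptotic stabilization under arbitrarily long delays and sampling periods, using an exact model. Neural predictors trained in advance give semi-global practical stability [7], including with sampled measurements [8]. Uncertain Euler–Lagrange systems with input delay admit ultimately bounded tracking [9], and cooperative online learning under computational delays gives approximate consensus when the inertia is known [10]. Xie and Guo [11] determined how much Lipschitz uncertainty feedback can handle in scalar discrete-time systems. Xue and Guo [12] showed that slow sampling can make stabilization of unknown Lipschitz systems impossible. We know of no earlier result that gives exact continuous-time tracking with unknown inertia and nonparametric forces under long sampling periods and delays.

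In this paper we keep the vehicle model and the two-layer architecture of [1], and strengthen its theorem in three ways.

(i) For damped vehicles (Assumption 4), the noise-free errors converge almost surely to zero, from every initial state and for every sampling period and sensing delay. No invariant compact set, recurrence or excitation is assumed, and the graph may be directed.

(ii) For arbitrary locally Lipschitz forces and a bounded leader, we prove semi-global boundedness and exponential convergence to a neighborhood, followed by almost sure convergence to zero. The period must then be below a threshold that does not depend on the desired accuracy.

(iii) We bound the error of the worst vehicle independently of the team size, and prove a matching lower bound for position-dependent forces in dimension at least three.

The main new step is Lemma 3. A predicted trajectory depends nonlinearly on the NN weights. Even so, one exponentially discounted prediction error, observed at a random time, gives an update that approaches the ideal weights in expectation, however long the horizon is.

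Several ingredients are borrowed. The predictor structure follows [6], and the leader estimator is that of Cao, Ren and Meng [13]. The exponential weight is Bielecki's [14]. Positivity arguments for updates that are not gradients appear in [15, 16], and random integration times have been used to regularize neural differential equations [17]. We also use dead zones [18], interleaved updates for delayed data [19], a comparison across resolutions in the spirit of Lepskii [20], and a sliding-mode loop closed through an observer [21].

## II. Methodology

### A. Notation and Graph Theory

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, except that NN weights and their increments carry the Frobenius norm and inner product. Let $\|y\|_M=(y^TMy)^{1/2}$ and $s_+=\max\{s,0\}$. The nearest-point projection onto the closed ball of radius $r$ about the origin is $\Pi_r$. Projections onto closed balls are 1-Lipschitz. The two halves of $\xi\in\mathbb R^{2n}$ are $\xi_p$ and $\xi_\nu$.

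The leader is vertex $0$ and the followers are $1,\dots,N$, with $N\ge1$. The weight $a_{ij}$ is positive if $i$ receives information from $j$, and zero otherwise.

We repeatedly use the following fact. At almost every time, the derivative of a maximum of finitely many locally absolutely continuous functions equals the derivative of each function attaining it. Differential inequalities are understood almost everywhere.

### B. Neural Network Approximation

An NN is a map $Z\mapsto W^TS(Z)$, with regressor $S$ and weight matrix $W$. Gaussian radial basis functions (RBFs) suffice for exact tracking. We use tent functions to obtain an explicit rate.

**Lemma 1:** Let $\Omega_Z\subset\mathbb R^q$ be a closed cube and let $b_0,\epsilon>0$. There are a Lipschitz regressor $S$, with $\|S\|\le1$ on $\Omega_Z$, and a number $w$ with the following property. Every $b_0$-Lipschitz $G:\Omega_Z\to\mathbb R^n$ bounded by $b_0$ satisfies $\sup\|G-W^TS\|\le\epsilon$ for some $W$ with $\|W\|\le w$. The entries of $S$ can be scaled Gaussian RBFs. If $q\ge3$, they can instead be $O(1+\epsilon^{-q})$ scaled tent functions, with $w^2=O(1+\epsilon^{2-q})$.

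*Proof.* The span of the Gaussians is an algebra that separates points and vanishes nowhere. It is therefore dense, by the Stone–Weierstrass theorem. By the Arzelà–Ascoli theorem, the functions $G$ have a finite $\epsilon/2$-net. Approximate each member within $\epsilon/2$, collect the Gaussians used, and rescale.

For tent functions, take $\Omega_Z=[0,1]^q$. Let $G_j$ be the piecewise multilinear interpolant of $G$ on the grid of spacing $2^{-j}$, and let $G_{-1}=0$. Then $\|G-G_j\|\le b_0\sqrt q\,2^{-j}$. The difference $G_j-G_{j-1}$ is a combination of the $(2^j+1)^q$ nodal tent functions of grid $j$, with coefficients of norm at most $2b_0\sqrt q\,2^{-j}$.

Let $j_1\ge0$ be minimal with $b_0\sqrt q\,2^{-j_1}\le\epsilon$. Form $S$ from the tents of grids $j\le j_1$, each multiplied by $\frac12 2^{-(j_1-j)/4}$. The tents of one grid are nonnegative and sum to one, so $\|S\|^2\le\frac14\sum_{j\ge0}2^{-j/2}<1$. The weights representing $G_{j_1}$ have squared norm

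$$O\Big(\sum_{j\le j_1}2^{(j_1-j)/2}\,2^{j(q-2)}\Big)=O\big(2^{j_1(q-2)}\big).\qquad\blacksquare$$

### C. Problem Statement

The followers have states $x_i=\mathrm{col}\{p_i,\nu_i\}\in\mathbb R^{2n}$ and obey

$$\dot p_i=J(p_i)\nu_i,\qquad M\dot\nu_i+F(x_i)=\tau_i+d_i(t),\tag{1}$$

where $F(x)=C(p,\nu)\nu+D(p,\nu)\nu+g(p)$. Both $M$ and $F$ are unknown. A sample taken at time $t$ returns

$$y_i(t)=x_i(t)+\mu_i(t)\tag{2}$$

and becomes available at time $t+h$. The disturbances $d_i$ and noises $\mu_i$ are fixed measurable functions, bounded in norm by an unknown $\delta\in[0,1]$.

For $k\ge0$, let $I_k=[kh,(k+2)h)$ be the $k$th *window*. Each follower samples only at the times $kh$ and $\theta_k$. The $\theta_k$ are independent, uniformly distributed on $I_k$, and common to the team. All probabilities in Theorem 1 refer to these times. Continuous measurement, as in [1], supplies this information for every $h$.

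**Assumption 1:** The leader $x_0=\mathrm{col}\{p_0,v_0\}$ is a fixed, locally absolutely continuous trajectory with $\dot p_0=v_0$, $\|v_0\|\le\alpha$ and $\|\dot v_0\|\le\alpha$.

**Assumption 2:** The follower graph is strongly connected, some follower receives the leader's state, and communication is instantaneous.

**Assumption 3:** $M$ is constant and symmetric, with $m^{-2}I\le M\le m^2I$ for some $m\ge1$. The matrix $J(p)$ is known, orthogonal and $L_J$-Lipschitz in $p$.

**Assumption 4:** For some $b>0$ and all $x$,

$$F(x)=D_0\nu+F_0(\chi(x)),\qquad \nu^TF(x)\ge\|\nu\|^2/b-b\|\nu\|.\tag{3}$$

The matrix $D_0$ and the locally Lipschitz function $F_0$ are unknown. The feature map $\chi:\mathbb R^{2n}\to\mathbb R^q$ is known, Lipschitz, and bounded on each set $\{x:\|\nu\|\le r\}$.

For example, $\chi$ may list the velocities, the sines and cosines of the attitude angles, and the position clipped to an operating region. The inequality in (3) expresses drag, and it does not restrict skew-symmetric Coriolis terms. Corollary 1 removes Assumption 4.

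Every leader allowed in [1] satisfies Assumption 1. Each connected component of the follower graph in [1] satisfies Assumption 2 and can be treated separately.

The *design data* are $n,q,J,\chi,\alpha,m,b$, a bound on $\|D_0\|$, and bounds on $F_0$ and its Lipschitz constant on bounded sets. Given constant offsets $p_i^*$, define

$$e_i=p_i-p_0-p_i^*,\qquad \mathcal E=\max_i\big(\min\{1,\|e_i\|\}+\|\dot e_i\|\big).\tag{4}$$

Our objective is to make $e_i$ and $\dot e_i$ tend to zero in continuous time, including between samples.

### D. Distributed Adaptive Control

#### 1. First Layer: Leader Estimator

Let $\alpha_1=\alpha+1$ and $\hat x_0=x_0$. Follower $i$ computes $\hat x_i=\mathrm{col}\{\hat p_i,\hat v_i\}$ from

$$\dot{\hat x}_i=-\alpha_1\,\mathrm{sgn}\Big(\sum_{j=0}^Na_{ij}(\hat x_i-\hat x_j)\Big),\qquad \hat x_i(0)=0.\tag{5}$$

The sign acts componentwise, and we fix any Filippov solution. We include a proof of the following known property [13] because we need a settling time independent of $N$.

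**Lemma 2:** $\hat x_i(t)=x_0(t)$ for all $t\ge T_0:=\|x_0(0)\|$.

*Proof.* Fix a component of the errors $\hat x_i-x_0$, and suppose its maximum over $i$ is positive. Every follower is reachable from the leader, so some maximizer receives information from the leader or from a non-maximizer. For this maximizer the sum in (5) is positive. Hence the maximum decreases at rate at least $\alpha_1-\alpha=1$. A negative minimum is treated symmetrically. ∎

#### 2. Second Layer: Cooperative Learning-Based Predictive Control

**Constants.** Define the desired velocity and the velocity error by

$$\beta_i(t,p)=J^T(p)\big[\Pi_\alpha\hat v_i-\Pi_1(p-\hat p_i-p_i^*)\big],\qquad Z_i(t,x)=\nu-\beta_i(t,p).\tag{6}$$

Then $\|\beta_i\|\le\alpha_1$, and $Z_i(t,\cdot)$ has Lipschitz constant $L_Z=2+L_J\alpha_1$. Let $R_0=17m^2\alpha_1$, and let $\bar F$ bound $\|F\|$ on $\{\|\nu\|\le R_0\}$. Set

$$U=2\big[1+m+b+\bar F+m^2(L_ZR_0+2\alpha_1\sqrt n)\big],\qquad R=m^2b(U+1+b+m).\tag{7}$$

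With $\bar x=\mathrm{col}\{p,\Pi_R\nu\}$, put

$$f(x,\tau)=\mathrm{col}\{J(p)\Pi_R\nu,\ M^{-1}(\tau-F(\bar x))\}.\tag{8}$$

The design data give a global Lipschitz constant $L\ge1$ for $f(\cdot,\tau)$. They also give a constant $B$ such that $\|f\|+m^2\le B$ whenever $\|\tau\|\le U$. None of these constants depends on $h$.

**Networks.** For each *level* $l\ge0$, set

$$\Lambda=e^{4Lh},\qquad \rho_l=4Bh\,2^{-l},\qquad \sigma_l=\frac{\rho_l}{2\Lambda},\qquad \epsilon_l=\frac{\sigma_l}{8h}.\tag{9}$$

For $l\ge1$, apply Lemma 1 with accuracy $\epsilon_l$ on a cube containing all $\chi(\bar x)$, taking $b_0$ large enough to cover $G=-M^{-1}F_0$. Denote the regressor by $S_l$, and define

$$\Phi_l(x,\tau)=\tfrac1{\sqrt3}\,\mathrm{col}\{\tau/U,\ \Pi_R\nu/R,\ S_l(\chi(\bar x))\}.\tag{10}$$

There are unknown weights $W_l^*$ and known bounds $w_l$ such that, for all $x$ and $\|\tau\|\le U$,

$$\|\Phi_l\|\le1,\qquad \|f_\nu-W_l^{*T}\Phi_l\|\le\epsilon_l,\qquad \|W_l^*\|\le w_l.\tag{11}$$

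The first two blocks of $W_l^{*T}$ are $\sqrt3\,UM^{-1}$ and $-\sqrt3\,RM^{-1}D_0$. For tent networks with $q\ge3$, we have $w_l^2=O(2^{l(q-2)})$.

Choose a depth $l_{\max}\in\{0,1,\dots,\infty\}$. The levels active in window $k$ are $1,\dots,l_k$, where $l_k=\min\{l_{\max},\lceil\log_2(k+1)\rceil\}$.

**Prediction and feedback.** Set $\tau_i=0$ on $[0,h)$. For each active level, let $\xi_{i,k}^l$ be the solution on $I_k$ of

$$\dot\xi=\mathrm{col}\{J(\xi_p)\Pi_R\xi_\nu,\ (\hat W_k^l)^T\Phi_l(\xi,\tau_i)\},\qquad \xi(kh)=y_i(kh).\tag{12}$$

When $y_i(kh)$ arrives at time $(k+1)h$, the follower integrates (12) over the first half of $I_k$ using its stored input. We neglect the time needed for this computation. During the second half, it integrates (12) in real time and combines the levels by

$$\bar\xi_i^0=y_i(kh),\qquad \bar\xi_i^l=\bar\xi_i^{l-1}+\Pi_{\rho_{l-1}}(\xi_{i,k}^l-\bar\xi_i^{l-1}),\qquad \xi_i=\bar\xi_i^{l_k}.\tag{13}$$

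The input applied during this second half is

$$\tau_i=-U\,\Pi_1\big(Z_i(t,\xi_i)/\eta\big),\qquad \eta=\rho_{l_k}.\tag{14}$$

**Cooperative learning.** For $t\in I_k$ and an active level, define

$$\tilde y_{i,k}^l=y_i-\xi_{i,k}^l,\qquad \Psi_{i,k}^l(t)=\int_{kh}^t\Phi_l(\xi_{i,k}^l,\tau_i)\,ds,\qquad \lambda_k(t)=e^{-2L(t-kh)}.$$

Let $\iota$ be the smallest index $i$ maximizing $\|\tilde y_{i,k}^l(t)\|$, and put

$$\zeta_k^l=\lambda_k\tilde y_{\iota,k}^l-\Pi_{\sigma_l}(\lambda_k\tilde y_{\iota,k}^l),\qquad \Gamma_k^l=\lambda_k\Psi_{\iota,k}^l\,(\zeta_k^l)_\nu^T.\tag{15}$$

For inactive levels, set $\zeta_k^l=0$ and $\Gamma_k^l=0$. All followers hold the same weights, given by

$$\hat W_{k+3}^l=\Pi_{w_l}\Big(\hat W_k^l+\frac{\Gamma_k^l(\theta_k)}{8h^2}\Big),\qquad \hat W_0^l=\hat W_1^l=\hat W_2^l=0.\tag{16}$$

This update is causal and uses only neighbor communication. The samples taken at $\theta_k$ arrive by time $(k+3)h$. Each follower computes its own candidate for (15), and then repeatedly forwards the candidate with the largest prediction error it has seen, breaking ties by index. All followers agree after $N-1$ rounds. The new weights are first needed at time $(k+4)h$.

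To state the result, let $c_*=64m^2L_Z$ and $c_\delta=16\Lambda(1+hL+hm^2)$. Call an integer $l$ *admissible* if

$$0\le l\le l_{\max},\qquad c_\delta\delta\le\rho_l\le\frac1{2c_*}.\tag{17}$$

The controller does not need to know which levels are admissible. If $\delta=0$ and $l_{\max}=\infty$, all sufficiently large levels are admissible, whatever $h$ is.

Below, $K$ denotes constants that depend only on the design data and $h$. Constants $K_0$ may also depend on a common bound for $\|x_0(0)\|$, $\|e_i(0)\|$ and $\|\nu_i(0)\|$. Neither depends on $N$, the graph, $\delta$ or $l$.

**Theorem 1:** Let Assumptions 1–4 hold, let $h>0$ be arbitrary, and let $l$ be admissible. For every initial state, the system (1)–(2) with the controller (5), (12)–(16) has the following properties.

*i)* **Stability:** The solution exists for all $t\ge0$, with $\|\tau_i\|\le U$ and $\|\hat W_k^j\|\le w_j$. The velocities are bounded and satisfy $\|\nu_i\|\le R$ after a finite time. The errors $e_i$ are almost surely bounded.

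*ii)* **Tracking:** Almost surely,

$$\limsup_{t\to\infty}\|e_i\|\le c_*\rho_l,\qquad \limsup_{t\to\infty}\|\dot e_i\|\le2c_*\rho_l.$$

In particular, if $\delta=0$ and $l_{\max}=\infty$, then $e_i\to0$ and $\dot e_i\to0$ almost surely. If level $0$ is admissible, then also $\|e_i(t)\|\le c_*\rho_0+K_0e^{-t}$ for every realization of the sampling times.

*iii)* **Rate:**

$$\mathbb E\int_0^\infty(\mathcal E-3c_*\rho_l)_+^2\,dt\le K_0+K\Big(\sum_{j=1}^lw_j\Big)^2.\tag{18}$$

If $\delta=0$, $l_{\max}=\infty$, $q\ge3$ and tent networks are used, then

$$\mathbb E\,\frac1T\int_0^T\mathcal E^2\,dt\le KT^{-2/q}+\frac{K_0}T\qquad\text{for }T\ge K.\tag{19}$$

The next result covers the general forces of [1], provided they are locally Lipschitz.

**Corollary 1:** Let Assumptions 1–3 hold, with $\|p_0\|\le\alpha$ and $\delta=0$. Let $F$ be any locally Lipschitz function, and suppose $\|x_i(0)\|,\|p_i^*\|\le\varrho$. There is a compact set $\Omega$, depending only on $\varrho,\alpha,m$, with the following property. Bounds on $F$ and its Lipschitz constant on $\Omega$ determine design data with $q=2n$ and a threshold $h^*>0$. For every $h\in(0,h^*]$, the states remain in $\Omega$, every level $l\le l_{\max}$ is admissible, and all conclusions of Theorem 1 hold.

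The exponent in (19) cannot be improved in general, even with much more information.

**Theorem 2:** Fix $n\ge1$ and $\alpha,h>0$. Let $N=1$, $J=M=I$, $p_1^*=0$, $\delta=0$ and $F=\nu+g(p)$, where $g$ is 1-Lipschitz and vanishes outside $(0,1)^n$. Consider any controller whose input is locally integrable and, at time $t$, depends measurably only on a random seed, the entire leader trajectory, the initial state, and the state history up to $t-h$. For every sufficiently large $T$, there are such a $g$ and a leader in $[0,1]^n$ satisfying Assumption 1 for which, starting from $e_1=\dot e_1=0$,

$$\mathbb E\,\frac1T\int_0^T\mathcal E^2\,dt\ge c\,T^{-2/n}.$$

Here $c>0$ depends only on $n$ and $h$.

These plants satisfy Assumption 4 with $q=n$, $b=1$, and $\chi(x)$ the point of $[0,1]^n$ nearest to $p$. For $n\ge3$, their minimax mean-square error is therefore of exact order $T^{-2/n}$.

## III. Results

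We first prove the three statements, and then apply them to the vehicle model of [1].

### A. Theoretical Analysis

#### 1. Proof of Stability

**Existence and velocity bounds.** On each half-window, the predictor equations have a bounded right-hand side that is Lipschitz in the predictor states. They therefore have unique solutions. The bounds on $\tau_i$ and $\hat W_k^j$ hold by construction.

Assumption 3 gives $\|y\|/m\le\|y\|_M\le m\|y\|$. If $\|\nu_i\|_M\ge R/m$, then $\|\nu_i\|\ge b(U+1+b+m)$, and (3) yields

$$\frac d{dt}\|\nu_i\|_M\le\Big(U+1+b-\frac{\|\nu_i\|}b\Big)\frac{\|\nu_i\|}{\|\nu_i\|_M}\le-1.$$

Thus the velocities are bounded and the solution is global. Let $T_1=\max_i(\|\nu_i(0)\|_M-R/m)_+$. For $t\ge T_1$,

$$\|\nu_i\|\le R,\qquad \dot x_i=f(x_i,\tau_i)+\mathrm{col}\{0,M^{-1}d_i\},\qquad \|\dot x_i\|\le B.\tag{20}$$

**Learning.** Let $\omega_k^j=\|\zeta_k^j\|$. This is the amount by which the largest discounted prediction error exceeds the dead zone.

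**Lemma 3:** If $j\ge1$ and $c_\delta\delta\le\rho_j$, then

$$\mathbb E\sum_{k:\,kh\ge T_1}\int_{I_k}(\omega_k^j)^2\,dt\le384\,h^3w_j^2.\tag{21}$$

*Proof.* Fix a window with $kh\ge T_1$ in which level $j$ is active. We omit the indices $j,k$ where possible. Write $\tilde W=W_j^*-\hat W_k^j$ and $u=\lambda\max_i\|\tilde y_i\|$, so that $\omega=(u-\sigma)_+$.

Subtract (12) from (20), integrate, and use (11). For every follower,

$$\big\|\tilde y_i(t)-\mathrm{col}\{0,\tilde W^T\Psi_i(t)\}\big\|\le L\int_{kh}^t\|\tilde y_i\|\,ds+2h\epsilon+2(1+hL+hm^2)\delta.\tag{22}$$

Each of the last two terms is at most $\sigma/4$. Define

$$(\mathcal Kv)(t)=L\int_{kh}^te^{-2L(t-s)}v(s)\,ds.$$

The kernel is nonnegative and has integral at most $1/2$. Hence $\mathcal Ku\le\sigma/2+\mathcal K\omega$. By Young's convolution inequality, $\mathcal K$ also has norm at most $1/2$ on $L^2(I_k)$. Multiplying (22) by $\lambda(t)\le1$ gives, for every $i$,

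$$\big\|\lambda\tilde y_i-\lambda\,\mathrm{col}\{0,\tilde W^T\Psi_i\}\big\|\le\mathcal Ku+\sigma/2\le\mathcal K\omega+\sigma.$$

We apply this at each time with $i=\iota$. By (15), $\zeta^T\lambda\tilde y_\iota=\omega(\omega+\sigma)$, so

$$\langle\tilde W,\Gamma\rangle=\zeta^T\lambda\,\mathrm{col}\{0,\tilde W^T\Psi_\iota\}\ge\omega(\omega-\mathcal K\omega).$$

The right-hand side may be negative at individual times, but its integral is controlled. Together with $\|\Psi_i\|\le2h$, we obtain

$$\int_{I_k}\langle\tilde W,\Gamma\rangle\,dt\ge\frac12\int_{I_k}\omega^2dt,\qquad \|\Gamma\|\le2h\,\omega.\tag{23}$$

The weights $\hat W_k$ and all plant and predictor trajectories of window $k$ depend only on those $\theta_{k'}$ with $k'\le k-3$. Thus $\tilde W_k$ and the function $\Gamma_k(\cdot)$ are independent of $\theta_k$. The projection in (16) fixes $W_j^*$ and is 1-Lipschitz. Averaging over $\theta_k$ and using (23),

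$$\begin{aligned}\mathbb E\|\tilde W_{k+3}\|^2&\le\mathbb E\|\tilde W_k\|^2+\frac1{2h}\,\mathbb E\int_{I_k}\Big(-\frac{\langle\tilde W_k,\Gamma\rangle}{4h^2}+\frac{\|\Gamma\|^2}{64h^4}\Big)dt\\&\le\mathbb E\|\tilde W_k\|^2-\frac1{32h^3}\,\mathbb E\int_{I_k}\omega^2dt.\end{aligned}$$

This inequality is trivial for an inactive level. Summing over $k$ leaves three initial terms, each at most $4w_j^2$, which proves (21). ∎

**Combining the levels.** Let $kh\ge T_1$, let $t$ lie in the second half of $I_k$, and put $l'=\min\{l,l_k\}$. We claim that

$$\|\bar\xi_i^j-x_i\|\le\rho_j+\Lambda\sum_{j'=1}^j\omega_k^{j'},\qquad 0\le j\le l'.\tag{24}$$

For $j=0$, (20) and (17) bound the left-hand side by $2Bh+\delta\le\rho_0$. For $j\ge1$, we have

$$\|\xi_{i,k}^j-x_i\|\le\Lambda(\sigma_j+\omega_k^j)+\delta\le\rho_j+\Lambda\omega_k^j.$$

By (13), $\bar\xi_i^j=P\xi_{i,k}^j$, where $P$ is the projection onto the ball of radius $\rho_{j-1}$ about $\bar\xi_i^{j-1}$. Therefore

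$$\|\bar\xi_i^j-x_i\|\le\|P\xi_{i,k}^j-Px_i\|+\|Px_i-x_i\|\le\|\xi_{i,k}^j-x_i\|+\big(\|\bar\xi_i^{j-1}-x_i\|-\rho_{j-1}\big)_+,$$

and (24) follows by induction.

The levels beyond $l'$ move the estimate by at most $\sum_{j\ge l'}\rho_j=2\rho_{l'}$, whether or not they are accurate. Since $\eta\le\rho_{l'}$,

$$\|\xi_i-x_i\|+\eta\le4\rho_{l'}+\Lambda\sum_{j=1}^l\omega_k^j.\tag{25}$$

On the second half of $I_k$, define $\varpi=4\rho_0/(k+1)+\Lambda\sum_{j=1}^l\omega_k^j$. Because $\rho_{l'}\le\rho_l+\rho_0/(k+1)$, the right-hand side of (25) is at most $4\rho_l+\varpi$.

Let $t_*=(\lceil\max\{T_0,T_1\}/h\rceil+1)h$. Lemma 3 applies to every $j\in\{1,\dots,l\}$, and Minkowski's inequality gives

$$\mathbb E\int_{t_*}^\infty\varpi^2dt\le K+K\Big(\sum_{j=1}^lw_j\Big)^2.\tag{26}$$

**Velocity errors.** Let $z_i=Z_i(t,x_i)$, and consider the Lyapunov function

$$V_i=\max\{\|z_i\|_M,\ 2\|\nu_i\|_M-16m\alpha_1\}.\tag{27}$$

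Since $\|\nu_i-z_i\|\le\alpha_1$, we have $\|z_i\|/m\le V_i\le2m\|z_i\|$. By (5) and (6),

$$\Big\|\frac d{dt}\beta_i(t,p_i(t))\Big\|\le L_Z\|\nu_i\|+2\alpha_1\sqrt n.$$

Consequently, $|\dot V_i|\le c_2:=2m(B+L_ZR+2\alpha_1\sqrt n)$ for $t\ge T_1$. Put $c_1=16mL_Z$.

**Lemma 4:** For almost every $t\ge h$, if $V_i>c_1(\|\xi_i-x_i\|+\eta)$, then $\dot V_i\le-1$.

*Proof.* We omit the index $i$ and write $\hat z=Z(t,\xi)$. The hypothesis gives $\|z\|>8L_Z(\|\xi-x\|+\eta)$. Thus $\|\hat z-z\|\le\|z\|/8$ and $\|\hat z\|>\eta$, so $\tau=-U\hat z/\|\hat z\|$. For nonzero vectors,

$$\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le\frac{2\|y-y'\|}{\|y\|}.$$

The unit vectors along $z$ and $\hat z$ therefore differ by at most $1/4$. In particular, $z^T\tau\le-U\|z\|/2$.

Suppose the first entry of (27) attains the maximum. Then $2\|\nu\|_M-16m\alpha_1\le\|\nu\|_M+m\alpha_1$, so $\|\nu\|\le R_0$. By (1) and (7),

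$$\frac d{dt}\|z\|_M\le-\Big[\frac U2-1-\bar F-m^2(L_ZR_0+2\alpha_1\sqrt n)\Big]\frac{\|z\|}{\|z\|_M}\le-1.$$

Suppose the second entry attains the maximum. It is then positive, so $\|\nu\|>8\alpha_1$, and the unit vectors along $\nu$ and $z$ differ by at most $1/4$. Hence $\nu^T\tau\le-U\|\nu\|/2$, and (3) gives

$$\frac d{dt}\|\nu\|_M\le-\Big[\frac U2-1-b\Big]\frac{\|\nu\|}{\|\nu\|_M}\le-1.\qquad\blacksquare$$

Set $\varepsilon=c_*\rho_l=4mc_1\rho_l\le1/2$, $V=\max_iV_i$ and $Y=(V-\varepsilon/m)_+$. Let $t\ge t_*$. If $Y>c_1\varpi$, then (25) and Lemma 4 give $\dot Y\le-1$. Otherwise $\dot Y\le c_2$. In both cases,

$$\frac d{dt}\frac{Y^3}3\le-Y^2+(1+c_2)c_1^2\varpi^2.$$

Since $Y(t_*)\le2m(R+\alpha_1)$, integration yields

$$\int_{t_*}^\infty Y^2dt\le K+K\int_{t_*}^\infty\varpi^2dt.\tag{28}$$

**Position errors.** For $t\ge T_0$, Lemma 2 and (6) give

$$\dot e_i=-\Pi_1e_i+J(p_i)z_i,\qquad \|z_i\|\le\varepsilon+mY.\tag{29}$$

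Let $Q=(\max_i\|e_i\|-\varepsilon)_+$ and $\bar Q=\min\{Q,1/2\}$. Since $\varepsilon\le1/2$, (29) implies $\dot Q\le-\bar Q+mY$. The function $H=\int_0^Q\min\{s,1/2\}\,ds$ therefore satisfies $2\dot H\le-\bar Q^2+m^2Y^2$. Using $2H\le Q$, we obtain

$$2H(t)+\int_{t_*}^t\bar Q^2ds\le Q(t_*)+m^2\int_{t_*}^\infty Y^2ds.\tag{30}$$

On $[0,t_*]$, the velocity bound gives $\|e_i\|,\|\dot e_i\|\le K_0$. By (26) and (28), the right-hand side of (30) is almost surely finite. Hence $H$ is almost surely bounded, and so are $Q$ and the errors $e_i$. This proves part *i)*.

#### 2. Proof of Tracking

On $[t_*,\infty)$, the functions $Y$ and $\bar Q$ are Lipschitz. By (26), (28) and (30), they are almost surely square integrable. They therefore tend to zero almost surely, and (29) gives both limits superior in part *ii)*.

If $\delta=0$ and $l_{\max}=\infty$, these bounds hold for every sufficiently large $l$. Intersecting countably many events of probability one gives $e_i\to0$ and $\dot e_i\to0$.

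If level $0$ is admissible, take $l=0$. Then (25) reads $\|\xi_i-x_i\|+\eta\le4\rho_0$ for every realization. By Lemma 4, $Y=0$ from time $t_*+2m(R+\alpha_1)$ onward. Afterwards $\dot Q\le-\min\{Q,1/2\}$, so $Q(t)\le K_0e^{-t}$. This proves part *ii)*.

#### 3. Proof of the Rate

We have $\min\{1,\|e_i\|\}\le\varepsilon+2\bar Q$. For $t\ge t_*$, (29) therefore gives

$$\mathcal E\le3\varepsilon+4\bar Q+mY.$$

Inequality (18) now follows from (26), (28), (30) and the bounds on $[0,t_*]$.

For tent networks with $q\ge3$, summing a geometric series gives $(\sum_{j\le l}w_j)^2\le K2^{l(q-2)}$. Thus, for every admissible $l$,

$$\mathbb E\int_0^T\mathcal E^2dt\le K\,T4^{-l}+K2^{l(q-2)}+K_0.$$

The level $l=\lfloor q^{-1}\log_2T\rfloor$ is admissible for $T\ge K$ and yields (19). This completes the proof of Theorem 1. ∎

#### 4. Proof of Corollary 1

Define

$$\bar V=2m(\varrho+\alpha_1)+1,\qquad \varrho_\nu=m\bar V+\alpha_1,\qquad T_2=2\alpha+\bar V+1,$$

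$$\varrho_p=3\varrho+2\alpha+T_2(\varrho_\nu+\alpha),\qquad \Omega=\{\|p\|\le\varrho_p,\ \|\nu\|\le\varrho_\nu\}.$$

Let $\chi(x)=\mathrm{col}\{\Pi_{\varrho_p}p,\Pi_{\varrho_\nu}\nu\}$, and replace $F$ by

$$\tilde F(x)=\nu-\Pi_{\varrho_\nu}\nu+F(\chi(x)).$$

This function equals $F$ on $\Omega$. It satisfies Assumption 4 with $D_0=I$ and any $b\ge\varrho_\nu+\sup_\Omega\|F\|$. Design the controller for this modified plant. Since $b\ge\varrho$, we have $T_1=0$. Put

$$h^*=\min\{1,\ 1/c_2,\ 1/(8Bc_*)\}.$$

For $h\le h^*$, every level $l\le l_{\max}$ is admissible. Also $V(0)\le\bar V-1$, so $V\le\bar V$ on $[0,h]$. For $t\ge h$, Lemma 4 and (25) with $l=0$ give

$$V(t)\le\max\{1/(2m),\ \bar V-(t-h)\}.$$

Thus $\|\nu_i\|\le\varrho_\nu$ at all times, and $\|e_i\|\le2\varrho+\alpha+T_2(\varrho_\nu+\alpha)$ on $[0,T_2]$. For $t\ge T_2$ we have $t\ge T_0$ and $\|z_i\|\le1/2$. By (29), $\|e_i\|$ then cannot increase while it exceeds $1/2$. Hence $\|p_i\|\le\varrho_p$ at all times.

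The modified closed loop never leaves $\Omega$. By uniqueness, it coincides with the original closed loop, and Theorem 1 applies. ∎

#### 5. Proof of Theorem 2

We hide independent forces in many small balls. The follower must either reach a ball without knowing its force, or leave the leader to inspect it in advance.

**Construction.** Let $n_g=\lfloor(T/h)^{1/n}\rfloor\ge2$ and $k_1=n_g^n-1$. In this proof, $\varepsilon=1/n_g$. Divide $[0,1]^n$ into cubes of side $\varepsilon$, and order their centers $o_0,\dots,o_{k_1}$ so that consecutive centers are at distance $\varepsilon$. Let $\mathcal B_k$ be the closed ball of radius $\varepsilon/4$ about $o_k$. For a unit vector $\mathbf u$ and independent uniform signs $s_k$, set

$$g(p)=\sum_{k=1}^{k_1}s_k\big(\varepsilon/4-\|p-o_k\|\big)_+\mathbf u.$$

The summands have disjoint supports, so $g$ is 1-Lipschitz.

Stage $k$ is the interval $[(k-1)h,kh]$. In its first half, the leader moves from rest at $o_{k-1}$ to rest at $o_k$. It stays there during the second half, and it remains at rest after the last stage. Speed $4\varepsilon/h$ and acceleration $16\varepsilon/h^2$ suffice, so Assumption 1 holds for large $T$.

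Let $X_k$ be the integral of $\mathcal E$ over stage $k$, and let $c_h=1+1/h$. A function is bounded by its mean plus its total variation, so

$$\sup_{\text{stage }k}\min\{1,\|e_1\|\}\le c_hX_k.\tag{31}$$

Let $A_k$ be the event that the follower does not meet $\mathcal B_k$ during $[0,(k-1)h]$.

**Balls not inspected in advance.** Fix the seed and the signs, suppose that $A_k$ occurs, and reverse $s_k$. Mark the new run by a prime. The motion up to $(k-1)h$ is unchanged. Therefore $A_k$ still occurs, and the input up to $kh$ is unchanged.

Suppose $X_k+X_k'\le\varepsilon/(8c_h)$. By (31), both runs stay within $\varepsilon/8$ of $o_k$ during the second half of the stage. There, $\Delta=p_1-p_1'$ satisfies

$$-s_k\mathbf u^T(\ddot\Delta+\dot\Delta)\ge\varepsilon/4.$$

Multiply by a translate $\varphi$ of a fixed nonnegative $C^1$ function of integral one, supported in this half-stage. Integration by parts gives

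$$\varepsilon/4\le\|\varphi-\dot\varphi\|_\infty(X_k+X_k').$$

So in every case $X_k+X_k'\ge2c_3\varepsilon$ on $A_k$, with $c_3>0$ depending only on $h$. By symmetry of the signs,

$$\mathbb EX_k\ge c_3\,\varepsilon\,\mathbb P(A_k).\tag{32}$$

**Balls inspected in advance.** Let $n_k$ count the balls $\mathcal B_j$ with $j>k$ that the follower meets during stage $k$. Suppose $n_k\ge1$. Throughout this stage the leader is at distance at least $\varepsilon$ from every such center $o_j$. Hence (31) gives $X_k\ge3\varepsilon/(4c_h)$.

The balls are at least $\varepsilon/2$ apart, and the follower travels a distance of at most $X_k+\varepsilon$. Thus $(n_k-1)\varepsilon/2\le X_k+\varepsilon$, and

$$n_k\varepsilon\le(2+4c_h)X_k.\tag{33}$$

This inequality also holds when $n_k=0$.

**Conclusion.** At most $\sum_kn_k$ of the events $A_j$ fail. Combining (32) and (33),

$$k_1\varepsilon\le\big(c_3^{-1}+2+4c_h\big)\,\mathbb E\int_0^T\mathcal E\,dt.$$

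Some fixed choice of signs satisfies the same inequality, with the expectation taken over the seed alone. Finally, $k_1\ge T/(2^{n+1}h)$ and $\varepsilon\ge(h/T)^{1/n}$. Dividing by $T$ and applying Jensen's inequality proves the theorem. ∎

### B. Application and Scope

**The vehicle of [1].** The numerical example in [1] has $n=3$, $J=I$, $g=0$, a skew-symmetric $C(\nu)$, and

$$D(\nu)=\begin{bmatrix}0.8+1.3|\nu_1|&0&0\\0&0.9+36|\nu_2|&-0.1\\0&-0.1&D_{33}\end{bmatrix},\qquad D_{33}=0.$$

Its forces are locally Lipschitz and its leader is bounded, so Corollary 1 applies. The drag inequality fails because $D_{33}=0$. If $D_{33}$ is instead any constant above $1/90$, then $D(\nu)$ is uniformly positive definite. Theorem 1 then applies with $\chi(x)=\nu$, and gives global almost sure tracking with expected mean-square error $O(T^{-2/3})$ for every $h$.

**Noise.** Suppose $l_{\max}=\infty$ and $0<c_\delta\delta\le\min\{\rho_0,1/(4c_*)\}$. The largest $l$ with $\rho_l\ge c_\delta\delta$ is admissible and has $\rho_l<2c_\delta\delta$. The same controller therefore achieves $\limsup\|e_i\|\le2c_*c_\delta\delta$ almost surely, without knowing $\delta$.

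**Actuator delay.** Suppose the input acts with a known delay $h_a$, and that the actuator and sensing delays add up to at most $h$. The shifted state $x_i(t+h_a)$ obeys (1) with an undelayed input and is measured with delay at most $h$. Theorem 1 therefore applies if the virtual leader is run $h_a$ ahead of the team.

**Cost.** A finite $l_{\max}$ gives fixed memory and a fixed feedback slope, with the residual error stated in Theorem 1. Exact tracking uses $l_{\max}=\infty$. The tent networks then have $O(k^q)$ neurons in window $k$, and the slope $U/\eta$ grows linearly in $k$, although the input remains bounded by $U$. The constants grow exponentially with $Lh$, and we have not evaluated the design numerically.

## IV. Conclusions

We have strengthened the formation tracking theorem of [1] from convergence to a neighborhood under continuous measurement to almost sure convergence to zero under sparse, delayed, noise-free measurement. Given bounds on the unknown dynamics, the result is global for every period and delay under Assumption 4. For general locally Lipschitz forces and a bounded leader, it is semi-global for short periods. Sharing the update of the worst-predicted vehicle makes the error bound independent of the team size, and the rate is minimax optimal for the position-dependent class of Theorem 2 when $n\ge3$. Future work includes the optimal exponent for velocity-dependent forces, position-only samples, and deterministic sampling schedules.
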